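# A Short Proof for Optimal Single-Row Placement with Fixed Ordering in $O(m\log m)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cells with a prescribed order are to be placed in one row so that the weighted bounding box length of $m$ nets is minimum. Brenner and Vygen implemented the Clumping Algorithm for this problem in time $O(m\log m\log\log m)$ for unit weights and $O(m\log^2 m)$ for arbitrary positive weights. We give a short proof of the bound $O(m\log m)$, which implies both. The algorithm, which uses one binary heap, is known from isotonic regression. Our contribution is its analysis: after one regrouping of the objective function, the computed placement minimizes every term separately. We also show that the same heap carries out the Clumping Algorithm merge by merge.

## 1. Introduction

In the Ordered Single Row Problem (OSRP), cells $C_1,\dots,C_n$ of widths $w(C_i)>0$ must be placed, in this order, in a row of width $W\ge\sum_i w(C_i)$. A placement $p$ specifies their left edges. It is feasible if

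$$p(C_1)\ge 0,\qquad p(C_i)+w(C_i)\le p(C_{i+1})\quad (i<n),\qquad p(C_n)+w(C_n)\le W.$$

There are $m$ nets with positive weights, each having a pin on some cell. We look for a feasible placement of minimum weighted bounding box netlength.

Kahng, Tucker and Zelikovsky [4] solved the OSRP by their Clumping Algorithm. Brenner and Vygen [1] showed that it can be implemented in time $O(m\log m\log\log m)$ for unit weights (their Theorem 5.1) and $O(m\log^2 m)$ for general weights (their Section 6). Each of the two bounds rests on a data structure designed for the purpose.

Closely related problems arise in scheduling and statistics. Garey, Tarjan and Wilfong [3] timed a fixed sequence of $n$ jobs with symmetric earliness and tardiness penalties in time $O(n\log n)$. Kolmogorov, Pock and Rolínek [5] obtained the same bound with a priority queue for total variation problems with convex piecewise linear costs. On a chain, with a bounded number of breakpoints per variable, they even reach $O(n\log\log n)$ by a more involved method.

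The simplest treatment we know is Rote's [7], for weighted $L_1$ isotonic regression. In programming contests the technique is called the slope trick [6]. It needs only one priority queue. Its proof introduces the value functions of a dynamic program, shows by induction that they are convex and piecewise linear, encodes them by their breakpoints, and checks that the queue operations carry out the recursion.

We use Rote's algorithm, adapted to nets, and claim neither the algorithm nor its running time as new. We replace its proof by a single inequality that is tight term by term. This requires no value functions, no convexity and no induction. The inequality can be read as a dual certificate, although we use no duality theorem. Duality has been applied to such problems before: Chakravarti [2] used it to justify the pool adjacent violators method, and Vygen [8] wrote the OSRP as the dual of a minimum cost flow problem.

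Sections 2 to 4 prove that the OSRP with arbitrary positive weights can be solved in time $O(m\log m)$. Since the bounds of [1] are stated for the Clumping Algorithm itself, Section 5 proves our bound in that form too. No result from the cited papers is needed.

## 2. Notation

Our notation mostly follows [1]. A net $N$ has weight $\tau(N)>0$. The first and the last cell containing a pin of $N$ have indices $L(N)\le R(N)$, and the outermost fixed pins of $N$ are at $f_l(N)$ and $f_r(N)$. If there is no fixed pin, put $f_l(N):=W$ and $f_r(N):=0$. Only the horizontal length of $N$ depends on the placement, and it equals

$$\max\{f_r(N),p(C_{R(N)})\}-\min\{f_l(N),p(C_{L(N)})\}.$$

If the outermost movable pins are not on the left edges of their cells, we subtract their offsets from $f_l(N)$ and $f_r(N)$, respectively. The formula then holds up to a constant.

As in [1], these data are given, arithmetic operations take constant time, and we may assume $n\le 2m$, because a cell occurring in none of the formulas can be attached to a neighbour.

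Let $s_i:=\sum_{k<i}w(C_k)$ and $D:=W-s_{n+1}$. In the variables $y_i:=p(C_i)-s_i$, feasibility means

$$0\le y_1\le\dots\le y_n\le D.$$

Consider a net, omit the argument $N$, and put $a:=f_l-s_L$ and $b:=f_r-s_R$. Since $\max\{b,y\}=b+y-\min\{b,y\}$, its length is, up to a constant,

$$y_R-\min\{a,y_L\}-\min\{b,y_R\}.$$

We therefore represent the net by two *tokens* $(a,L,\tau)$ and $(b,R,\tau)$. A token $(x,i,\sigma)$ has *coordinate* $x$, belongs to the cell $C_i$, and has *weight* $\sigma$. With $d_j:=\sum_{N:R(N)=j}\tau(N)$, the weighted netlength is a constant plus

$$F(y):=\sum_{j=1}^n d_j\,y_j-\sum_{\text{tokens }(x,i,\sigma)}\sigma\min\{x,y_i\}.$$

By *clipping* we mean replacing each coordinate by the nearest point of $[0,D]$. On feasible placements this changes each $\min\{x,y_i\}$ by a constant only, so it does not affect which placements are optimum.

## 3. The Heap Algorithm

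HEAP ALGORITHM

*Input:* The $2m$ tokens and the numbers $d_1,\dots,d_n$.

*Output:* A nondecreasing vector $y^*$.

① Let $H$ be an empty heap.

② **For** $j=1,\dots,n$ (*round* $j$):
  Insert the tokens of $C_j$ into $H$.
  REMOVE$(d_j)$.
  Let $q_j$ be the largest coordinate in $H$, or $0$ if $H$ is empty.

③ **For** $i=n,\dots,1$: Set $y^*_i:=\min\{q_i,\dots,q_n\}$.

REMOVE$(\delta)$

① **While** $\delta>0$:
  Select a token $(x,i,\sigma)$ in $H$ with largest coordinate.
  Subtract $\min\{\sigma,\delta\}$ from both $\sigma$ and $\delta$.
  **If** $\sigma=0$ **then** delete the token.

REMOVE never empties the heap. Indeed, by round $j$ each net with $R(N)\le j$ has brought weight $2\tau(N)$ into $H$, and it contributes only $\tau(N)$ to $d_1+\dots+d_j$.

**Theorem 3.1** *The vector $y^*$ minimizes $F$ among all nondecreasing vectors. If the tokens have been clipped, then $p(C_i):=s_i+y^*_i$ is an optimum placement.*

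**Proof:** Dividing the weight of a token among several copies does not change $F$. So we may regard each token $(x,i,\sigma)$ as either *removed* entirely in one round $j\ge i$, or *kept* until the end. The tokens removed in round $j$ have total weight $d_j$, and we distribute the term $d_jy_j$ among them. For every nondecreasing $y$ this gives

$$F(y)=\sum_{\text{removed}}\sigma\bigl(y_j-\min\{x,y_i\}\bigr)-\sum_{\text{kept}}\sigma\min\{x,y_i\}\ \ge\ -\sum_{\text{kept}}\sigma x,$$

because $y_j\ge y_i\ge\min\{x,y_i\}$ in the first sum and $\min\{x,y_i\}\le x$ in the second. The right-hand side does not depend on $y$, and $y^*$ attains it term by term:

- A token removed in round $j$ is in $H$ after each of the rounds $i,\dots,j-1$, and it has the largest coordinate when it leaves. Thus $q_i,\dots,q_{j-1}\ge x\ge q_j$. Hence $y^*_i=y^*_j\le x$, and its term is zero.
- A kept token is in $H$ after each of the rounds $i,\dots,n$. Thus $q_i,\dots,q_n\ge x$, and $\min\{x,y^*_i\}=x$.

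This proves the first assertion. After clipping, all $q_j$ lie in $[0,D]$, so $y^*$ is also feasible. □

## 4. Analysis of the running time

We store $H$ as an ordinary binary heap keyed by the coordinates. Changing the weight of a token does not affect the heap order.

**Theorem 4.1** *The* HEAP ALGORITHM *runs in time $O(m\log m)$. Hence the* OSRP *with arbitrary positive net weights can be solved in this time.*

**Proof:** There are $2m$ insertions. Every iteration of REMOVE deletes a token or is the last of its round, so there are at most $2m+n\le 4m$ iterations. Each insertion and each iteration takes time $O(\log m)$. Everything else, including the preparation of the tokens, takes linear time. □

## 5. Implementing the Clumping Algorithm

We first restate the algorithm of [4] in the variables $y_i$. A *clump* $B$ is a set of consecutive cells placed without gaps. Its cells have a common $y$-value $t$, the *position* of $B$. With $d(B):=\sum_{C_j\in B}d_j$, its share of the cost is

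$$F_B(t)=d(B)\,t-\sum_{\text{tokens }(x,i,\sigma)\text{ of }B}\sigma\min\{x,t\}.$$

Among the positions that keep $B$ inside the row, let $[l(B),r(B)]$ be those minimizing $F_B$. We write $P$ for the position of the clump preceding $B$, with $P:=0$ if there is none.

CLUMPING ALGORITHM

① **For** $j=1,\dots,n$:
  Set $B:=\{C_j\}$.
  **While** $r(B)<P$: Merge the preceding clump into $B$.
  Place $B$ at $\max\{P,l(B)\}$.

To reproduce these merges also at the ends of the row, we do not clip. Instead we give each cell $C$ an extra net of weight $K:=1+\sum_N\tau(N)$, joining its left edge to fixed pins at $0$ and $W-w(C)$. The cost of this net is constant while $C$ is inside the row, and it grows at rate $K$ as $C$ leaves the row. The original nets contribute a slope of absolute value less than $K$ to $F_B$. So, with the extra nets included, $[l(B),r(B)]$ is the set of minimizers of $F_B$ on all of $\mathbb R$.

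Between breakpoints, the slope of $F_B$ at $t$ is $d(B)$ minus the weight of the tokens of $B$ with $x>t$. Moreover, $d(B)$ is positive and less than the total weight of the tokens of $B$. This yields the following rule:

$(*)$ Take weight $d(B)$ from the tokens of $B$, largest coordinates first. Then $r(B)$ is the coordinate of the last piece taken, and $l(B)$ is the largest coordinate that remains.

Our implementation runs steps ① and ② of the HEAP ALGORITHM, breaking ties in favour of later cells, and keeps the clumps on a stack. Round $j$ starts with $B:=\{C_j\}$. When REMOVE selects a token of an earlier clump, we first merge predecessors into $B$, one at a time, until the token belongs to $B$. At the end of the round we place $B$ at $q_j$.

**Theorem 5.1** *This implementation makes the same merges and assigns the same positions as the* CLUMPING ALGORITHM. *For arbitrary positive net weights it takes time $O(m\log m)$ and finds an optimum placement.*

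**Proof:** The following statements hold during each call of REMOVE.

(a) If $B$ has a predecessor, then $P$ is the largest coordinate in $H$ of a token of an earlier clump. Indeed, these tokens have not changed since the predecessor was placed.

(b) The weight removed from $B$ so far is $d(B)-\delta$, since each round $k$ removes weight only from the clump containing $C_k$.

(c) No piece removed from $B$ has a smaller coordinate than a token in $H$. This is trivial for a new clump, and removals preserve it. At a merge the largest coordinate in $H$ is $P$, by (a). The pieces removed from the predecessor have coordinates at least $P$, by (c) at the time it was placed. So merges preserve (c) as well.

Suppose that $B$ has just been created or enlarged, so that $\delta>0$. By (b) and (c), the weight removed from $B$ is a proper initial part of the process $(*)$. REMOVE continues this process unless it selects a token of an earlier clump.

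If $r(B)\ge P$, then (a) and the tie rule exclude such a selection, and the round ends with $q_j=\max\{P,l(B)\}$. This includes the case of no predecessor, where $P=0\le l(B)$. If $r(B)<P$, then a token of an earlier clump at $P$ is selected before the last piece of $(*)$, and the predecessor is merged into $B$. In both cases the CLUMPING ALGORITHM does the same.

There are $m+n\le 3m$ nets and fewer than $n$ merges. A merge takes constant time, as we store only the first cell and the position of each clump. Theorem 4.1 now gives the running time.

Finally, the resulting placement is $y^*$. Merges in round $j$ occur only when a token of some cell $C_i$ is about to lose weight, and then $y^*_i=y^*_j$ by the proof of Theorem 3.1. Hence $y^*$ is constant on each clump. If $C_k$ is the last cell of a final clump, then the tokens in $H$ after round $k$ are never touched again, so $y^*_k=q_k$ is the position of that clump. Every clump is placed in $[l(B),r(B)]$, so the placement is feasible. The extra nets have constant length on feasible placements, and optimality follows from Theorem 3.1. □
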